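# Can Backpropagation on Small Images Teach a Recurrent Network Insideness at Every Size?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding which pixels lie inside a closed curve is a basic test of spatial reasoning. Networks that pass it can be built by hand, but there has been no proof that gradient descent finds one. We give such a proof for a recurrent convolutional network with a wide, randomly initialized cell, one state variable per pixel, and a clipped activation with a sufficiently wide dead zone. The network is trained by stochastic gradient descent with full backpropagation through time. The number of unrolling steps is geometric with a sufficiently small ratio, and each example reveals the label of one random pixel.

Suppose that every curve in an image of at most $29\times29$ pixels has positive training probability, and that pixels on the curve are labeled by a fixed convention. Then, with high probability, the averaged weights segment exactly, in images of every size, every digital Jordan curve that does not fit in a $3\times3$ square. With different training data the same architecture learns flood filling for all binary images. Both results follow from a general theorem on local routines, under an explicit condition on the training distribution. The training cost does not depend on the size of the test images, but our bounds are far too large for practice.

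## 1 Introduction

Telling the inside of a curve from its outside is a standard example of a visual routine (Ullman, 1984). Villalobos et al. (2020) turned two algorithms for it, ray intersection and coloring, into neural networks, and asked whether such solutions can be learned. In later experiments most trained networks failed on new families of curves. The exception was a recurrent network trained on small images with few unrolling steps (Villalobos et al., 2021). Similar extrapolation has been observed for mazes and prefix sums (Schwarzschild et al., 2021; Bansal et al., 2022).

There are two obstacles to a proof. The loss of a recurrent network is not convex, because the network reads its own earlier outputs, including its mistakes. Also, a small loss on small images does not by itself control errors that accumulate over arbitrarily many steps.

Earlier theory covers parts of the problem. Nerem et al. (2025) prove size extrapolation for shortest paths, for networks that nearly minimize a regularized loss. Back de Luca et al. (2025) and Papazov et al. (2026) learn algorithms from examples of their individual steps. Yang et al. (2026) study extrapolation in the number of loops of a transformer on graphs with a fixed vertex set. Daniely (2026) learns deep label hierarchies layer by layer, with guarantees on the training distribution.

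Here we prove convergence of backpropagation together with exact extrapolation to every size. The cell is an unstructured two-layer network, no intermediate step is supervised, and no training label is fed to the network. We know of no earlier result with this combination. The main step shows that when long unrollings are rare enough, the feedback from the network's mistakes is weaker than the gradient that corrects them. The learned network segments an $N\times N$ image in $\lceil N/2\rceil$ steps, which is optimal up to an additive constant. The hand-built Coloring Network is run for $N^2$ steps.

We borrow several ideas:

- comparing two runs up to their first disagreement (Ross & Bagnell, 2010);
- proving convergence through weak quasi-convexity (Hardt et al., 2018);
- comparing a wide network with a finite-margin solution of its linearization (Chizat et al., 2019; Ji & Telgarsky, 2020);
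- letting easy targets open the way to harder ones (Abbe et al., 2021).

## 2 Insideness

An image is a matrix $X\in\{0,1\}^{M\times N}$. We call its ones black and its zeros white. A *digital Jordan curve* is a set of pixels that induces a cycle in the grid graph. Joining the centers of consecutive pixels gives a simple polygon.

A *Jordan image* is an image whose black pixels form one such curve, which avoids the border and does not fit in a $3\times3$ square. The last condition excludes only the $2\times2$ block and the ring around a single pixel. We label each pixel $p$ by

$$S(p)=\begin{cases}+1&\text{if the point }p+(\tfrac12,\tfrac12)\text{ is outside the polygon},\\-1&\text{otherwise.}\end{cases}\tag{1}$$

On white pixels this is the segmentation of Villalobos et al. (2020), written with signs (see Appendix A). They allow either label on the curve. Equation (1) makes the choice given by the parity that their Ray Network computes.

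More generally, a *task* is a family of images, of any sizes, with a label $S(p)\in\{\pm1\}$ for every pixel of every image.

## 3 Learning a Local Routine

### 3.1 Routines

Fix a radius $r\ge1$ and put $k=(2r+1)^2$. A *state* is a matrix $H\in[-1,1]^{M\times N}$. Beyond the image we pad with $X=0$ and $H=+1$. The *view* $v_p(H)\in[-1,1]^{2k}$ lists the values of $X$ and $H$ in the $(2r+1)\times(2r+1)$ window centered at $p$. A view is *ternary* if its state entries lie in $\{-1,0,1\}$. The value $0$ stands for "not yet known".

**Definition 1.** A *routine* is a map $\rho$ from ternary views to $\{-1,0,1\}$. Its run on an image is given by $H^*_0=0$ and

$$a_t(p)=v_p(H^*_t),\qquad H^*_{t+1}(p)=\rho(a_t(p)).$$

It is *sound* for a task if $H^*_t(p)\in\{0,S(p)\}$ for all images of the task and all $t,p$. A view $a$ is *decided* if $\rho(a)\neq0$, and *undecided* otherwise.

Let $\mathcal V$ be the set of views that occur in these runs, over all images of the task. This set is finite. For a distribution $\mathcal D$ on the task, draw $X\sim\mathcal D$ and a uniform pixel $p$ of $X$, and put

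$$P_t(a,s)=\Pr[a_t(p)=a,\ S(p)=s].$$

Let $t(a)$ be the first step at which $a$ has positive probability.

**Definition 2.** The distribution $\mathcal D$ *teaches* a sound routine $\rho$, with parameters $T\ge1$ and $\nu>0$, if every $a\in\mathcal V$ satisfies:

1. $t(a)\le T$;
2. if $a$ is decided, then $P_{t(a)}(a,\rho(a))\ge\nu$;
3. if $a$ is undecided, then $P_{t(a)}(a,s)\ge\nu$ for both labels $s$.

So every local situation must occur in training, and one that the routine leaves open must show both labels as soon as it appears. The learner is not told $\rho$.

### 3.2 The Network

The cell has $m$ hidden units and parameters $\theta=(c,W)$:

$$f_\theta(v)=\frac1{\sqrt m}\sum_{i=1}^m c_i\tanh\big(w_i\cdot(v,1)\big).$$

It is applied at every pixel and every step. Starting from $H_0=0$,

$$Z_t(p)=f_\theta(v_p(H_t)),\qquad H_{t+1}(p)=\psi(Z_t(p)).\tag{2}$$

The activation has a dead zone of half-width $\tau$, and can be written with four ReLUs:

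$$\psi(z)=\operatorname{sign}(z)\,\min\{1,[\,|z|-\tau\,]_+\}.$$

We initialize $c=0$ and draw the entries of $W=W^0$ independently and uniformly from $[-1,1]$.

A training example consists of an image $X\sim\mathcal D$, a uniform pixel $p$, and its label. We independently draw $t$ with probability $\omega_t$ and use the cross-entropy loss $\ell(S(p)Z_t(p))$, where $\ell(z)=\log(1+e^{-z})$. Let $g$ be its gradient in $\theta$, computed by backpropagation through all steps of (2). At the kinks of $\psi$, any derivative in $[0,1]$ may be used.

Our main result uses

$$\omega_t=(1-\gamma)\gamma^t,\qquad \theta_{i+1}=\theta_i-\alpha g_i,\qquad \bar\theta=\frac1I\sum_{i=0}^{I-1}\theta_i,\tag{3}$$

with a fresh example at each iteration. Both layers are trained, with no projection or regularization. Averaging the loss over a whole mask or a minibatch does not affect the proof.

### 3.3 Comparing the Network with the Routine

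Call $a\in\mathcal V$ *settled* under $\theta$ if it is undecided and $|f_\theta(a)|<\tau$, or if it is decided and $\rho(a)f_\theta(a)>\tau+1$. At a settled view,

$$\psi(f_\theta(a))=\rho(a),\qquad\psi'(f_\theta(a))=0.\tag{4}$$

If all of $\mathcal V$ is settled, induction on $t$ gives $H_t=H_t^*$ on every image of the task and at every step. We then say that the network *reproduces* $\rho$.

To measure progress, put $\mu(a,s)=\sum_t\omega_tP_t(a,s)$ and $\mu(a)=\mu(a,1)+\mu(a,-1)$. Define

$$L_a(z)=\mu(a,1)\ell(z)+\mu(a,-1)\ell(-z),\qquad 
\mathcal E(\theta)=\sum_{a\in\mathcal V}\Big(L_a(f_\theta(a))-\inf L_a\Big).$$

Thus $\mathcal E$ is the excess loss that the cell would have if it were given the routine's states. It is used only in the analysis. As a function of the table $(f_\theta(a))_a$, it is convex and 1-Lipschitz in the maximum norm. Let $U(\theta)$ be the total $\mu$-mass of the unsettled views.

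**Lemma 1.** Suppose that $\mu(a,s)\ge e^{1-\tau}\mu(a)$ for every undecided $a$ and both $s$. Then

$$U(\theta)\le 8e^\tau\mathcal E(\theta).$$

Moreover, for every $B\ge\tau$ some table with entries in $[-B,B]$ has excess loss at most $e^{-B}$.

*Proof.* Views of mass zero contribute nothing. If $a$ is decided, soundness gives $L_a(z)=\mu(a)\ell(\rho(a)z)$, whose infimum is zero. If such a view is unsettled, it contributes at least $\mu(a)\ell(\tau+1)\ge\mu(a)e^{-\tau}/8$.

If $a$ is undecided, $L_a$ is minimized at $z_a=\log(\mu(a,1)/\mu(a,-1))$, and $|z_a|\le\tau-1$. On $[-\tau,\tau]$ we have $L_a''\ge\mu(a)e^{-\tau}/4$. The excess is therefore at least $\mu(a)e^{-\tau}/8$ at $\pm\tau$, and by convexity also beyond these points.

For the last claim, use $z_a$ on undecided views and $\rho(a)B$ on decided ones. □

We next record standard properties of a wide cell, proved in Appendix B. Write $u(v)=m^{-1/2}\tanh(W^0(v,1))$ for its initial feature vector.

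**Lemma 2.** There is $C_0\ge1$, depending only on $r$, such that the following hold.

(a) If $m\ge C_0\log(3/\delta)$, then with probability at least $1-\delta/3$, for every $B$, every table on $\mathcal V$ with entries in $[-B,B]$ equals $a\mapsto c^*\cdot u(a)$ for some $c^*$ with $\|c^*\|\le C_0B$.

(b) Let $R\ge1$, $m\ge C_0R^2$, and $\theta^*=(c^*,W^0)$ with $\|c^*\|\le R$. If $\|\theta-\theta^*\|\le R$, then for every view $v$, ternary or not,

$$\|\nabla_\theta f_\theta(v)\|\le2,\qquad\|\nabla_vf_\theta(v)\|_1\le C_0R.$$

In addition, both

$$|f_\theta(v)-c\cdot u(v)|\quad\text{and}\quad\big|\langle\nabla_\theta f_\theta(v),\theta-\theta^*\rangle-f_\theta(v)+f_{\theta^*}(v)\big|$$

are at most $C_0R^2/\sqrt m$.

The following lemma controls the recurrence. Its error term is proportional to $U(\theta)$. This is essential, because an additive error of order $\gamma$ would overwhelm the views whose mass is of order $\gamma^T$.

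**Lemma 3.** Let $\omega_t=(1-\gamma)\gamma^t$. Suppose that $\|\nabla_\theta f_\theta\|\le2$ and $\|\nabla_vf_\theta\|_1\le\Lambda$ on all views, where $\Lambda\ge1$, $4k\Lambda\gamma\le1$ and $8\Lambda^2\gamma\le1$. Then

$$\mathbb E\|g\|^2\le8,\qquad \|\mathbb Eg-\nabla\mathcal E(\theta)\|\le16k\Lambda\gamma\,U(\theta).$$

*Proof.* Since $0\le\psi'\le1$, the chain rule gives

$$\|\nabla_\theta Z_{t+1}(p)\|\le2+\Lambda\max_{\|q-p\|_\infty\le r}\|\nabla_\theta Z_t(q)\|,\tag{5}$$

where $q$ ranges over pixels of the image. As $|\ell'|\le1$, we get $\|g\|\le2(t+1)\Lambda^t\le2(2\Lambda)^t$. Hence $\mathbb E\|g\|^2\le4\sum_t(4\Lambda^2\gamma)^t\le8$.

For the same example, let $g^*=\nabla_\theta\,\ell\big(S(p)f_\theta(a_t(p))\big)$. Then $\mathbb Eg^*=\nabla\mathcal E(\theta)$ and $\|g^*\|\le2$.

Fix the image. An *ancestor* of the site $(t,p)$ is a site $(t-j,q)$ with $1\le j\le t$ and $\|q-p\|_\infty\le rj$. Call a site settled if the routine's view there is settled. By (4) and induction on time,

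$$g=g^*\quad\text{whenever all ancestors of }(t,p)\text{ are settled.}\tag{6}$$

Otherwise choose an earliest unsettled ancestor $(t-j,q)$. All ancestors before time $t-j$ are settled. The network therefore agrees with the routine at those ancestors, and by (4) no gradient passes through them. Applying (5) only $j$ times gives

$$\|g-g^*\|\le2(2\Lambda)^j+2\le4(2\Lambda)^j.$$

Charge this difference to $(t-j,q)$. For each $j$, a site is charged by at most $(2rj+1)^2\le k^j$ sites. Each of them is sampled with $\gamma^j$ times the probability of the charged site. The unsettled sites of all images have total probability $U(\theta)$, so

$$\mathbb E\|g-g^*\|\le4U(\theta)\sum_{j\ge1}(2k\Lambda\gamma)^j\le16k\Lambda\gamma\,U(\theta).\qquad\square$$

### 3.4 Convergence

Suppose that $\mathcal D$ teaches $\rho$ with parameters $T,\nu$, and let $0<\delta<1$. For a sufficiently large constant $C$ depending only on $r$, assume

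$$\tau\ge1+\log\frac2\nu,\qquad0<\gamma\le\Big(\frac{\delta e^{-\tau}}{CT^2}\Big)^2,\qquad m\ge\gamma^{-2T-4}.\tag{7}$$

Set

$$\varepsilon=\gamma^{T+1},\quad R_0=C_0\log\frac1\varepsilon,\quad R=\frac{6R_0}{\sqrt\delta},\quad\alpha=\frac\varepsilon8,\quad I=\Big\lceil\frac{R_0^2}{\alpha\varepsilon}\Big\rceil.\tag{8}$$

Since $\gamma\log^2(1/\gamma)\le3\sqrt\gamma$, we have $\gamma R^2\le432C_0^2e^{-\tau}/C$. We choose $C$ so that

$$256\,kC_0^2R^2\gamma e^\tau\le1.\tag{9}$$

Then the hypotheses of Lemmas 2 and 3 hold, with $\Lambda=C_0R$. We also have $C_0R^2/\sqrt m\le\varepsilon$ and $I\le\gamma^{-2T-3}$.

*The comparison point.* For every $a\in\mathcal V$,

$$\tfrac12\nu\gamma^{t(a)}\le\mu(a)\le\gamma^{t(a)}.\tag{10}$$

If $a$ is undecided, the lower bound holds for each label separately, so Lemma 1 applies. Take $B=\log(1/\varepsilon)\ge\tau$. On the event of Lemma 2(a), there is $\theta^*=(c^*,W^0)$ with $\|c^*\|\le R_0$ and $\mathcal E(\theta^*)\le\varepsilon$. We condition on such a $W^0$.

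*The direction of the gradient.* Let $\|\theta-\theta^*\|\le R$. Convexity of each $L_a$, Lemma 2(b), and $\sum_a|L_a'|\le1$ give

$$\langle\nabla\mathcal E(\theta),\theta-\theta^*\rangle\ge\mathcal E(\theta)-2\varepsilon.$$

By Lemmas 3 and 1, replacing $\nabla\mathcal E(\theta)$ with $\mathbb Eg$ changes the left side by at most $128k\Lambda\gamma Re^\tau\mathcal E(\theta)$. By (9) this is at most $\mathcal E(\theta)/2$. Therefore

$$\langle\mathbb Eg,\theta-\theta^*\rangle\ge\tfrac12\mathcal E(\theta)-2\varepsilon.\tag{11}$$

This holds throughout the ball, even where the network's states are fractional or wrong.

*The iterates.* Let $i^*$ be the first index with $\|\theta_{i^*}-\theta^*\|>R$. For $i<i^*$, inequality (11) and $\mathbb E\|g\|^2\le8$ give

$$\mathbb E\big[\|\theta_{i+1}-\theta^*\|^2\mid\theta_0,\dots,\theta_i\big]\le\|\theta_i-\theta^*\|^2-\alpha\mathcal E(\theta_i)+5\alpha\varepsilon.$$

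Summing up to $I'=\min(I,i^*)$,

$$\mathbb E\|\theta_{I'}-\theta^*\|^2+\alpha\,\mathbb E\sum_{i<I'}\mathcal E(\theta_i)\le R_0^2+5I\alpha\varepsilon\le6I\alpha\varepsilon\le12R_0^2.$$

We apply Markov's inequality to each term. The event $i^*\le I$ has probability at most $12R_0^2/R^2=\delta/3$. The event $I^{-1}\sum_{i<I'}\mathcal E(\theta_i)>18\varepsilon/\delta$ also has probability at most $\delta/3$.

Suppose that neither event occurs. By Lemma 2(b), the table of $\bar\theta$ is within $2\varepsilon$ of the average of the tables of the iterates. Hence $\mathcal E(\bar\theta)\le20\varepsilon/\delta$. Since $\nu\ge e^{-\tau}$, Lemma 1 and (7) give

$$U(\bar\theta)\le160e^\tau\gamma^{T+1}/\delta<\tfrac12\nu\gamma^T.$$

By (10), this is less than the mass of any one view. So every view is settled, and we have proved the following.

**Theorem 1.** Suppose that $\mathcal D$ teaches a sound routine $\rho$ with parameters $T,\nu$. Train the network (2) by (3), with parameters satisfying (7) and (8). After $I\le\gamma^{-2T-3}$ examples, with probability at least $1-\delta$, the network $\bar\theta$ reproduces $\rho$ on every image of the task and at every step.

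The exponential dependence on $T$ comes from using one fixed distribution of unrolling lengths. A schedule removes it, as we prove in Appendix C.

**Theorem 2.** Suppose that $\mathcal D$ teaches a sound routine $\rho$ with parameters $T,\nu$. Let $\tau=1+\log((T+1)/\nu)$ and $m\ge C_0\log(3/\delta)$. Keep $W=W^0$, and train $c$ by minibatch backpropagation with weight decay, lengthening the unrolling as in Appendix C. For fixed $r$, after polynomially many examples in $T$, $1/\nu$ and $1/\delta$, the last iterate reproduces $\rho$ with probability at least $1-\delta$.

## 4 Learning the Ray-Intersection Algorithm

### 4.1 The Ray Routine

Let $r=1$, and consider Jordan images with the labels (1). Suppose that $p$ and $q$ share an edge. The segment from $p+(\frac12,\frac12)$ to $q+(\frac12,\frac12)$ crosses one edge of the grid graph, and both endpoints of that edge lie in the window of $p$. The labels $S(p)$ and $S(q)$ differ exactly when both endpoints are black.

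The *ray routine* keeps the state of $p$ if it is nonzero. Otherwise it takes the first of the four neighbors whose state is nonzero, and copies that state with the sign just described. If there is no such neighbor, it returns $0$.

Under (1) the padding has label $+1$, so the routine is sound. Let $d_1(p),\dots,d_4(p)$ be the distances from $p$ to the padding on the four sides. By induction,

$$H_t^*(p)=\begin{cases}S(p)&\text{if }\min_jd_j(p)\le t,\\0&\text{otherwise.}\end{cases}\tag{12}$$

### 4.2 Small Images Teach the Routine

We need to fit every window into a small curve. The proof is in Appendix A.

**Lemma 4.** Let $\Gamma$ be a digital Jordan curve that does not fit in a $3\times3$ square, let $p$ be a pixel, and let $s\in\{\pm1\}$. There is another such curve, lying within $\ell_\infty$-distance 10 of $p$, which has the same black pixels in the $3\times3$ window of $p$, and whose labels in that window are those of $\Gamma$ multiplied by $s$.

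Take a view $a_t(p)$ from any Jordan image. Let $e_j$ be $d_j(p)-t$ clipped to the interval $[-1,2]$. By (12), the four numbers $e_j$ determine which states in the window are nonzero.

Apply Lemma 4 with $s=1$, and frame the new curve so that the distances from $p$ to the padding are $13+e_j$. These lie between 12 and 15. The curve therefore avoids the border, and both sides of the image are at most 29. At step 13 the view at $p$ is the given one.

If the view is undecided, then all $e_j$ equal 2, so all its states are zero. It then occurs already at step 0, and Lemma 4 with $s=\pm1$ supplies both labels.

Hence any distribution that gives positive probability to these small images teaches the ray routine, with $T=13$ and some $\nu>0$. Theorem 1 and (12) give the following.

**Theorem 3.** Let $\mathcal D$ be a distribution on Jordan images that gives positive probability to each one with height and width at most 29. Train the network (2), with $3\times3$ windows and labels (1), as in Theorem 1 with $T=13$. With probability at least $1-\delta$, the trained network satisfies

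$$H_t=S\qquad\text{for all }t\ge\lceil\min(M,N)/2\rceil,$$

simultaneously for all $M,N$ and all $M\times N$ Jordan images.

No recurrent network with $3\times3$ windows is much faster. In a large $N\times N$ image, compare the square curve just inside the border with the boundary of the square formed by rows and columns 2 to 5. The central pixel has different labels in the two images, but both are white within distance $\lceil N/2\rceil-6$ of it. So at least $\lceil N/2\rceil-5$ steps are needed.

## 5 Learning the Coloring Algorithm

### 5.1 The Coloring Routine

We now allow every binary image, including mazes and nested or broken curves. The *flood-fill label* is $+1$ if the pixel is joined to the padding by an 8-connected path of white pixels, itself included. Otherwise it is $-1$.

Again let $r=1$. The *coloring routine* returns $-1$ if the center is black or all eight of its neighbors are black. Otherwise it returns $+1$ if some state in the window is $+1$, and $0$ if none is. It is sound. After $MN$ steps, its state is $+1$ exactly on the pixels with label $+1$.

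### 5.2 Small Images Teach the Routine

Consider an undecided view that occurs in a run. Its center is white and has a white neighbor. No state in it is $+1$, and none of its white pixels has eight black neighbors. So its white pixels all have state $0$. Its black pixels have state $0$ at step 0 and state $-1$ at all later steps.

Place this window in the center of a $5\times5$ image. If the remaining pixels are white, the center has label $+1$. If they are black, it has label $-1$. When all states in the view are zero, it occurs in both images at step 0. Otherwise it occurs in both at step 1, and it cannot occur at step 0 in any image. This verifies condition 3 of Definition 2.

Since $\mathcal V$ is finite, there is an absolute constant $n_0\ge5$ such that every view occurs in an image with both sides at most $n_0$. Theorem 1 now applies.

**Theorem 4.** There is an absolute constant $n_0$ with the following property. Let $\mathcal D$ give positive probability to every binary image with height and width at most $n_0$. Then $\mathcal D$ teaches the coloring routine for some $T,\nu$. If the network (2) is trained on flood-fill labels as in Theorem 1, then with probability at least $1-\delta$ it satisfies

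$$H_t(p)=+1\iff S(p)=+1\qquad\text{for all }p\text{ and all }t\ge MN,$$

simultaneously for all $M,N$ and all $M\times N$ binary images.

## 6 Conclusion

One architecture can learn both classical algorithms for insideness by backpropagation through time, from one labeled pixel per small image. Under the stated conditions, the result is exact at every size. This gives a rigorous setting in which small images and short unrollings lead to a general solution, as was observed experimentally.

The proof uses the dead zone and the fact that the state is a function of the prediction. It does not cover ConvLSTMs, unsupervised memory channels, or the narrow hand-built architectures. We have also not computed $n_0$ for flood filling. Whether the same conclusion holds for a fixed distribution that favors long unrollings remains open.

## A Details About Digital Curves

### A.1 The Labels on White Pixels

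Villalobos et al. (2020) call a white pixel outside if an 8-connected white path joins it to the border. The segments between consecutive pixels of such a path avoid the polygon. So does the segment from a white pixel $p$ to $p+(\frac12,\frac12)$. Such a pixel therefore has label $+1$ in (1).

Conversely, let a white pixel $p$ have label $+1$. A sequence of grid squares leads from the square containing $p+(\frac12,\frac12)$ out of the image, crossing only edges that are not on the polygon. Each of these edges has a white endpoint, because the cycle is induced. These endpoints form an 8-connected white path from $p$.

### A.2 Proof of Lemma 4

Let $Q$ be the square of side 3 centered at $p$. It contains the nine points that define the labels in the window. An *exit* is an edge of $\Gamma$ with exactly one endpoint in the window.

If there is no exit, the window is white and its labels are all equal. The boundary of a $5\times5$ square centered at $p$, or at $p+(5,0)$, gives either label.

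Otherwise, the exits cut $\partial Q$ into gaps that lie alternately inside and outside $\Gamma$. Two exits through the same side cannot be adjacent, since they would form a black $2\times2$ block, which would be the whole curve. So there are at most eight exits. The arcs of $\Gamma$ outside $Q$ match them in noncrossing pairs.

Choose a gap $G$ and list the exits along $\partial Q$, starting from $G$. The pairs span intervals that are nested or disjoint. Give an innermost pair height 1. Give any other pair height one more than the largest height inside it. All heights are at most 4.

For a pair of height $h$, extend both exits straight outward to the square ring at $\ell_\infty$-distance $2+2h$ from $p$. Join them along this ring, on the side away from $G$. Parallel extensions are two apart, and distinct rings are at least two apart. An arc passes only over extensions that stop at a lower ring. Thus every black pixel has exactly two black neighbors.

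The matching is unchanged, so the result is a single induced cycle $\Gamma'$. It lies within distance 10 of $p$. It reaches from the window to distance at least 4, so it does not fit in a $3\times3$ square.

The two polygons coincide in $Q$, and $G$ is outside $\Gamma'$. Choosing $G$ outside $\Gamma$ preserves all nine labels, and choosing it inside $\Gamma$ reverses them. □

## B Details for the Proof of Lemma 2

(a) There are $6^k$ ternary views $a$. We claim that the functions $(w,b)\mapsto\tanh(w\cdot a+b)$ are linearly independent on $[-1,1]^{2k+1}$. By analyticity, a linear relation would hold for all real $(w,b)$. Choose $w$ so that the numbers $w\cdot a$ are distinct. As a function of complex $b$, the term for $a$ has a pole at $-w\cdot a+\mathrm i\pi/2$ that no other term has. So every coefficient vanishes.

The expected Gram matrix of the vectors $u(a)$ therefore has least eigenvalue $\lambda>0$, depending only on $r$. Each entry of the actual Gram matrix is an average of $m$ independent variables in $[-1,1]$. By Hoeffding's inequality and a union bound, its least eigenvalue is at least $\lambda/2$ with probability at least $1-\delta/3$, if $C_0$ is large enough. The minimum-norm interpolant then satisfies $\|c^*\|^2\le2\cdot6^kB^2/\lambda$.

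(b) Constants in $O(\cdot)$ depend only on $r$. Put $x=(v,1)$ and $u_W=m^{-1/2}\tanh(Wx)$. We have $\|c\|\le2R$ and $\|W-W^0\|_F\le R$. Hence

$$\|\nabla_cf_\theta\|=\|u_W\|\le1,\qquad\|\nabla_Wf_\theta\|_F\le\frac{2R\|x\|}{\sqrt m}\le1,$$

$$\|\nabla_vf_\theta\|_1=O\Big(\frac{\|c\|\,\|W\|_F}{\sqrt m}\Big)=O(R),\qquad\|u_W-u(v)\|\le\frac{R\|x\|}{\sqrt m}.$$

The two quantities to be bounded are the absolute values of

$$c\cdot(u_W-u(v))\qquad\text{and}\qquad\langle\nabla_Wf_\theta,W-W^0\rangle-c^*\cdot(u_W-u(v)).$$

Both are $O(R^2/\sqrt m)$. □

## C Details for the Proof of Theorem 2

Condition on the event of Lemma 2(a). Put

$$\beta=\frac\nu{T+1}=e^{1-\tau},\qquad\varepsilon=\frac{\beta e^{-\tau}}{32},\qquad\eta=\frac{\varepsilon}{C_0^2\log^2(1/\varepsilon)}.$$

For a schedule parameter $\sigma\in[0,T]$, use the weights

$$\omega_t=\frac{\min\{1,[\sigma+1-t]_+\}}{T+1}.$$

With the remaining probability, an example contributes zero gradient.

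Every view with $t(a)\le\lfloor\sigma\rfloor$ has mass at least $\beta$. If it is undecided, this holds for each label. Any other view of positive mass receives all its mass at step $t(a)$. If such a view is undecided, each label has at least a fraction $\nu$ of that mass. So Lemma 1 applies for every $\sigma$.

Define

$$J_\sigma(c)=\sum_aL_a(c\cdot u(a))+\frac\eta2\|c\|^2,\qquad\Delta_\sigma(c)=J_\sigma(c)-\min J_\sigma.$$

The function $J_\sigma$ is $\eta$-strongly convex and has a 1-Lipschitz gradient.

*The invariant.* Suppose that $\Delta_\sigma(c)\le\varepsilon$. Comparing with the vector $c^*$ given by Lemmas 1 and 2(a), with $B=\log(1/\varepsilon)$, yields $\mathcal E\le5\varepsilon/2$. Hence $U<\beta$, and every view with $t(a)\le\lfloor\sigma\rfloor$ is settled.

Only indices $t\le\lfloor\sigma\rfloor+1$ are sampled. By (6), the backpropagated gradient therefore satisfies

$$\mathbb Eg+\eta c=\nabla J_\sigma(c),\qquad\|g\|\le1.\tag{13}$$

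At $\sigma=0$ these two statements hold for every $c$, since no sampled site has an ancestor.

*One update.* Let $\hat g$ be the mean of $b$ sample gradients, and set $c'=c-\hat g-\eta c$. When (13) holds, Chebyshev's inequality gives $\|\hat g-\mathbb Eg\|^2\le\eta\varepsilon/2$, except with probability at most $2/(b\eta\varepsilon)$. In that case,

$$\Delta_\sigma(c')\le\Delta_\sigma(c)-\tfrac12\|\nabla J_\sigma(c)\|^2+\tfrac14\eta\varepsilon\le(1-\eta)\Delta_\sigma(c)+\tfrac14\eta\varepsilon.$$

*The schedule.* Start with $\lceil\eta^{-1}\log(2/\varepsilon)\rceil$ updates at $\sigma=0$. Since $\Delta_0(0)\le1$, they establish the invariant. From then on, follow each update by increasing $\sigma$ by

$$h=\frac{T}{\big\lceil2T(1+\sqrt{2/\eta})/(\eta\varepsilon)\big\rceil}.$$

The update leaves $\Delta_\sigma\le\varepsilon-3\eta\varepsilon/4$. In particular $J_\sigma(c')\le\log2+\varepsilon\le1$, so $\|c'\|\le\sqrt{2/\eta}$. Increasing $\sigma$ raises $J_\sigma(c')$ by at most $h(1+\|c'\|)\le\eta\varepsilon/2$, and does not lower $\min J_\sigma$. The invariant is therefore preserved.

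At $\sigma=T$, every view is settled. The total number $I$ of updates is polynomial in $T$ and $1/\nu$. Taking $b=\lceil4I/(\delta\eta\varepsilon)\rceil$ bounds the total failure probability by $\delta/3+\delta/2<\delta$. □
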